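# SHARP CONVERGENCE RATES FOR THE STOCHASTIC RULER METHOD AND ITS EMBEDDED CHAIN ON LATTICES WITH POWER-LAW ACCEPTANCE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much the stochastic ruler method gains by counting the entries into each state instead of the iterations spent there. The feasible set is $\mathbb Z^d$, candidates are nearest neighbors, an iteration uses at most $M$ comparisons, and state $x$ passes one comparison with probability of order $(1+|x|)^{-\beta}$. When counting entries, we also assume that the invariant measure of the embedded chain peaks only at optimal states. Let $\alpha=M\beta$. The most visited state converges almost surely to the optimal set if and only if $\alpha>d-2$, and the most entered state does so if and only if $2\alpha>d-2$. We find both error probabilities up to constant factors. When both estimators converge, counting entries reduces the error probability at iteration $k$ by a factor of order $k^{\alpha/(\alpha+2)}$. We also give a variant that does not need the assumption on the embedded chain. For $2\alpha>d-2$, it attains the best rate that any estimator based on the same search can guarantee on this class of problems.

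## 1 INTRODUCTION

A random search method for discrete stochastic optimization needs a rule for moving among the feasible solutions and a rule for reporting an answer. Andradóttir (1995) proposed reporting the most visited solution, and Andradóttir (1999) studied the solution with the best average observation. Andradóttir (2006) showed how to choose the estimate so that a broad class of methods converges on countably infinite feasible sets.

The stochastic ruler method of Yan and Mukai (1992) accepts a candidate if its observations pass several comparisons with a uniform random variable. Alrefaei and Andradóttir (2001) keep the number of comparisons fixed and report the most visited state. Since acceptance depends only on the candidate, a poor state with poor neighbors can collect many visits. Alrefaei and Andradóttir (1997, 2005) therefore proposed counting only the visits of the embedded chain. For finite feasible sets, they gave conditions for convergence, and they predicted a gain in speed by comparing stationary distributions.

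Here we ask how large the gain is when the feasible set is unbounded, so that holding times can be arbitrarily long. For lattice problems with power-law acceptance probabilities, we show that deleting the holding times changes the order of the error. In dimensions one and two it doubles the exponent of polynomial decay. In higher dimensions it halves the threshold that the number of comparisons must exceed. For $d\ge2$, the resulting exponent cannot be improved over the whole class of problems by any other use of the same observations.

The closest probabilistic work concerns favorite sites of random walks. The favorite site of simple random walk on $\mathbb Z$ escapes to infinity (Bass and Griffin 1985). Hu and Shi (2015) found null recurrent walks on random trees whose favorite sites are tight, and Chen, de Raphélis, and Hu (2018) found a phase transition for walks on such trees. From the last two papers we take the approach of studying local times over regenerative cycles, including the use of a heavy-tailed cycle maximum to prove divergence. Our logarithmic factors come from an argument of Erdős and Taylor (1960). To our knowledge, the thresholds and rates below are new.

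Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 gives an example. The proofs are in Sections 6 and 7, and Section 8 concludes.

## 2 THE STOCHASTIC RULER METHOD

We wish to solve
$$\min_{x\in\mathbb Z^d} f(x)=E[H(x)].$$
Let $\mathcal S^*$ be the set of minimizers, $|x|$ the maximum norm, and $N(x)$ the set of the $2d$ nearest neighbors of $x$. The ruler $\Theta$ is uniform on $(a,b)$, and all samples are independent. Define
$$P(x)=\Pr\{H(x)\le\Theta\},\qquad p(x)=P(x)^M,\qquad u(x)=\sum_{z\in N(x)}p(z).$$
The notation $\asymp$ means that a ratio is bounded between positive constants. Constants may depend on the problem, on $M$, and on the starting point.

**Assumption 1** *The function $f$ is real-valued and not constant. For all $x$ and $x'$, we have $0<P(x)<1$, and $P(x)\ge P(x')$ implies $f(x)\le f(x')$.*

**Assumption 2** *For some $\beta>0$, we have $P(x)\asymp(1+|x|)^{-\beta}$.*

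Assumption 1 is the ruler condition of Alrefaei and Andradóttir (1997), with constant objectives excluded. If the observations lie in $[a,b]$, then Assumption 2 says that $b-f(x)\asymp(1+|x|)^{-\beta}$. It requires no symmetry or monotonicity, and it allows infinitely many local minima.

Under these assumptions, every maximizer of $P$ is optimal. The set $\mathcal S^*$ is finite, because its members have larger values of $P$ than any fixed nonoptimal state. Throughout, we write
$$\alpha=M\beta,\qquad \gamma=2\alpha+2-d .$$

**Algorithm 1**

**Step 0:** *Fix a starting point $X_0$. Set its counter $V(X_0)$ to one and all other counters to zero. Set $k=0$ and $X_0^*=X_0$.*

**Step 1:** *Draw $Z_k$ uniformly from $N(X_k)$.*

**Step 2:** *Compare up to $M$ samples of $H(Z_k)$ with samples of $\Theta$, stopping if an observation exceeds its ruler. Set $X_{k+1}=Z_k$ if none does, and $X_{k+1}=X_k$ otherwise.*

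**Step 3:** *Increase $k$ by one, and then increase $V(X_k)$ by one. Take $X_k^*$ to be any maximizer of $V$, and return to Step 1.*

Each iteration uses between one and $M$ observations, so $k$ measures simulation effort up to a constant factor.

## 3 THE EMBEDDED CHAIN APPROACH

The variant of Alrefaei and Andradóttir (1997) performs the same search but counts only entries.

**Algorithm 2**

**Steps 0–2:** *As in Algorithm 1.*

**Step 3:** *Increase $k$ by one. If $X_k\ne X_{k-1}$, increase $V(X_k)$ by one. Take $X_k^*$ to be any maximizer of $V$, and return to Step 1.*

The chain $\{X_k\}$ and its embedded chain have the respective invariant measures
$$m_1(x)=2d\,p(x),\qquad m_2(x)=p(x)u(x).$$
Note that $m_i(x)\asymp(1+|x|)^{-i\alpha}$. Algorithm 2 seeks the maximizers of $m_2$, so it needs one more assumption.

**Assumption 3** *Every maximizer of $m_2$ belongs to $\mathcal S^*$.*

This holds if some optimal state maximizes $u$, which is condition (5) of Alrefaei and Andradóttir (1997). It also holds, for every $M$, if $P$ is a strictly decreasing function of the Euclidean distance from one state. In that case the edges at this state have the largest products $p(x)p(z)$.

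**Theorem 1** *Let $i\in\{1,2\}$. Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if $i=2$. If $i\alpha>d-2$, then Algorithm $i$ almost surely has $X_k^*\in\mathcal S^*$ for all large $k$. If $i\alpha\le d-2$, then it almost surely has $X_k^*\notin\mathcal S^*$ for infinitely many $k$.*

**Theorem 2** *Under the assumptions of Theorem 1, let $i\alpha>d-2$. Then, as $k\to\infty$, Algorithm $i$ satisfies*
$$\Pr\{X_k^*\notin\mathcal S^*\}\asymp\Pr\{X_l^*\notin\mathcal S^*\text{ for some }l\ge k\}\asymp k^{-\frac{i\alpha-(d-2)_+}{\alpha+2}}(\log k)^{\lambda},$$
*where $\lambda=0$ for $d=1$, $\lambda=2$ for $d=2$, and $\lambda=1$ for $d\ge3$.*

Summing over $k$ shows that Algorithm 1 has an infinite expected number of incorrect estimates, however large $M$ is. For Algorithm 2, under Assumption 3, this expectation is finite exactly when $\alpha>\max\{d,2\}$.

The rates are explained by a single long excursion. An excursion to distance $r$ has probability of order $r^{-\gamma}$ and lasts about $r^{\alpha+2}$ iterations. It causes an error if it occurs so early that a remote state overtakes the optimal states. Holding times multiply the remote counts by about $r^\alpha$, so Algorithm 1 is exposed to this danger for about $r^\alpha$ times as many excursions.

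## 4 THE CAPPED COUNT APPROACH

We next ask whether another estimator can do better. Algorithm 3 of Alrefaei and Andradóttir (1997) reports the sampled state with the lowest average observation. It performed best in their finite example, but here it can fail when both counting rules converge.

**Proposition 3** *Suppose that Assumptions 1 and 2 hold, all observations belong to $\{a,b\}$, and $(d-2)/2\le\alpha\le d$. Then Algorithm 3 almost surely reports a nonoptimal state infinitely often.*

We instead limit the credit that a state can earn between returns to the starting point. Truncating successive observations at increasing levels is a familiar device for heavy-tailed data; see, for example, Bubeck, Cesa-Bianchi, and Lugosi (2013).

**Algorithm 4**

**Step 0:** *Initialize as in Algorithm 1. Also set $n=1$, $V'(X_0)=1$, and $V'(x)=0$ for $x\ne X_0$.*

**Steps 1–2:** *As in Algorithm 1.*

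**Step 3:** *Increase $k$ by one. If $X_k=X_0\ne X_{k-1}$, increase $n$ by one and reset $V'$ to zero. Then, if $V'(X_k)<\sqrt n$, increase both $V'(X_k)$ and $V(X_k)$ by one. Take $X_k^*$ to be any maximizer of $V$, and return to Step 1.*

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. If $\gamma\ge0$, then Algorithm 4 almost surely has $X_k^*\in\mathcal S^*$ for all large $k$. If $\gamma>0$, then*
$$\Pr\{X_l^*\notin\mathcal S^*\text{ for some }l\ge k\}=O\big(k^{-\gamma/(\alpha+2)}\big).$$

In the next result, an estimator is any function, possibly randomized, of the states, candidates, observations, and ruler samples of the first $k$ iterations.

**Theorem 5** *For every problem satisfying Assumptions 1 and 2, there are a constant $c>0$ and a second problem, differing at only $2d+1$ states and satisfying Assumptions 1 through 3, with the following property. For all large $k$ and every estimator, the sum of the error probabilities on the two problems is at least $ck^{-\gamma/(\alpha+2)}$ if $\gamma>0$, and at least $c$ if $\gamma<0$.*

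Thus, when $\gamma>0$, no estimator has error of smaller order than the bound in Theorem 4 on all of these problems. For $d\ge2$, Algorithm 2 is within a factor $(\log k)^\lambda$ of that bound. When $\gamma<0$, no estimator is consistent on the whole class.

## 5 AN EXAMPLE

Let $a=0$, $b=1$, and $M=2$. Suppose that $H(x)=0$ with probability $1/(2+\|x\|_2)$ and $H(x)=1$ otherwise. Assumptions 1 through 3 hold with $\alpha=2$. Our theorems give the following orders for the error probability, where "fails" means that the estimate is almost surely incorrect infinitely often.

| $d$ | Algorithm 1 | Algorithm 2 | Algorithm 4 |
|---|---|---|---|
| 1 | $k^{-1/2}$ | $k^{-1}$ | $O(k^{-5/4})$ |
| 2 | $k^{-1/2}\log^2k$ | $k^{-1}\log^2k$ | $O(k^{-1})$ |
| 3 | $k^{-1/4}\log k$ | $k^{-3/4}\log k$ | $O(k^{-3/4})$ |
| 4 | fails | $k^{-1/2}\log k$ | $O(k^{-1/2})$ |
| 5 | fails | $k^{-1/4}\log k$ | $O(k^{-1/4})$ |
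| 6 | fails | fails | converges |

By Proposition 3, Algorithm 3 fails for $2\le d\le6$.

## 6 ESTIMATES FOR REGENERATIVE CYCLES

Assumptions 1 and 2 are in force from now on. By translation, we may take $X_0=0$. Fix $i\in\{1,2\}$. The *count* of a state means its number of visits if $i=1$ and its number of entries if $i=2$, the initial position included. The positive constants $c$ and $C$ may change from line to line.

For $t\ge1$, let $G(t)$ equal $t$, $1+\log t$, or $1$ according as $d=1$, $d=2$, or $d\ge3$. Thus $G(t)\asymp\sum_{s\le t}s^{1-d}$. Define
$$g_i(t)=t^{(2-i)\alpha}G(t),\qquad n_i(t)=\begin{cases}g_i(t),&d=1,\\ g_i(t)(1+\log t),&d\ge2,\end{cases}$$
and
$$\varphi_i(t)=n_i(t)t^{-\gamma}=t^{-i\alpha+(d-2)_+}(1+\log t)^\lambda .$$
We always write $r=k^{1/(\alpha+2)}$, so that the rate in Theorem 2 has order $\varphi_i(r)$.

Give the edge $\{x,z\}$ conductance $p(x)p(z)$. The chain $\{X_k\}$ crosses this edge from $x$ with probability $p(x)p(z)/m_1(x)$, and the embedded chain does so with probability $p(x)p(z)/m_2(x)$. Let $\mathcal R$ denote effective resistance. We use the following standard facts (Lyons and Peres 2016, Chapter 2), in which the set $A$ excludes the starting point and is reached almost surely.

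1. Starting at $x$, the count of $x$ before reaching $A$ is geometric on $\{1,2,\dots\}$ with mean $m_i(x)\mathcal R(x,A)$.
2. Starting at $0$, the probability of reaching $A$ before reentering $0$ is $1/(m_2(0)\mathcal R(0,A))$.
3. The resistance is at most the energy of any unit flow (Thomson). It is at least the sum of the reciprocal conductances of any disjoint separating cutsets (Nash-Williams).

Let $q(t)$ be the probability of reaching $\{|y|\ge t\}$ before reentering $0$.

**Lemma 6** *The chain is recurrent if and only if $\gamma\ge0$. We have $q(t)\asymp t^{-\gamma}$ if $\gamma>0$, and $q(t)\asymp1/(1+\log t)$ if $\gamma=0$. For $x\ne0$ and integers $1\le s\le\lceil|x|/2\rceil$,*
$$\mathcal R(x,\{z:|z-x|=s\})\ge c|x|^{2\alpha}G(s),\qquad \mathcal R(0,x)\asymp|x|^{2\alpha}G(|x|).\tag{1}$$

**Proof.** The edges between the spheres of radii $s-1$ and $s$ have total conductance of order $s^{d-1-2\alpha}$. Hence the resistance from $0$ to radius $t$ is at least $c\sum_{s\le t}s^{\gamma-1}$. For a matching upper bound, average the unit flows along lattice paths that follow a uniformly random ray. The resulting flow is $O(s^{1-d})$ on edges at distance $s$, so its energy up to radius $t$ is at most $C\sum_{s\le t}s^{\gamma-1}$. This proves the statements about recurrence and $q$.

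Cutsets centered at $x$ give the first bound in (1). Taking $s=\lceil|x|/2\rceil$ then gives the lower bound on $\mathcal R(0,x)$. For the upper bound, average over lattice paths that follow a segment from $0$ to a uniform point of $[-|x|,|x|]^d$ and then a segment to $x$. This flow is $O(s^{1-d})$ at distance $s$ from $\{0,x\}$, and it uses only edges of resistance $O(|x|^{2\alpha})$. ∎

When $\gamma\ge0$, let $\tau_0=0$ and let $\tau_j$ be the time of the $j$th reentry into $0$. Cycle $j$ consists of the iterations $\tau_{j-1},\dots,\tau_j-1$. Let $T_j$ be its length and $\xi_j^i(y)$ the count of $y$ during it. The cycles are independent and identically distributed, and we omit $j$ for a generic cycle. Each $\xi^i(y)$ has an exponential tail, and the cycle formula for invariant measures gives
$$E\,\xi^i(y)=m_i(y)/m_2(0).\tag{2}$$

The next inequality is a version of a bound of Hu and Shi (2015); see also Lemma 2.6 of Chen, de Raphélis, and Hu (2018).

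**Lemma 7** *Let $\zeta_1,\dots,\zeta_n$ be independent and nonnegative, with $Ee^{\theta\zeta_j}\le1+\theta\mu$ for some $\theta,\mu>0$. If $v\ge2n\mu$, then*
$$\Pr\{\zeta_1+\dots+\zeta_n\ge v\}\le(2n\mu/v)\,e^{-\theta v/2}.$$

**Proof.** Markov's inequality bounds the probability by $(e^{\theta n\mu}-1)/(e^{\theta v}-1)$. By convexity, the numerator is at most $(2n\mu/v)(e^{\theta v/2}-1)$. ∎

For $t=1,2,4,\dots$, define the shell $A_t=\{y:t\le|y|<2t\}$. We divide each shell into *cells*. These are its positive and negative halves if $d=1$, and its individual states if $d\ge2$.

**Lemma 8** *Let $\gamma>0$, and let $\zeta$ be the maximum of $\xi^i(y)$ over a cell of $A_t$. Then $Ee^{\theta\zeta}\le1+C\theta t^{-i\alpha}$ for $\theta=c/g_i(t)$.*

**Proof.** By integration, it suffices to show that
$$\Pr\{\zeta>v\}\le C\,\frac{t^{-i\alpha}}{g_i(t)}\,e^{-cv/g_i(t)},\qquad v\ge0.\tag{3}$$
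By (1), a cycle reaches the cell with probability of order $t^{-2\alpha}/G(t)=t^{-i\alpha}/g_i(t)$. If $d\ge2$, the count is then geometric with mean of order $g_i(t)$, and (3) follows.

Let $d=1$. We treat the positive cell, the negative one being similar. Start at any $x\in[t,2t)$ and stop at $0$. We use the branching structure of edge crossings (Harris 1952). Let $D_y$ and $U_y$ be the numbers of left and right steps from $y$, and put $c_y=p(y-1)p(y)$. Then $D_1=1$ and $D_{y+1}=U_y+\mathbf 1\{y<x\}$.

Attach to each site an independent sequence of step directions. The last step from $y$ goes left, so $U_y$ is the number of right steps preceding the $D_y$th left step in the sequence at $y$. The sequences at sites below $y$ determine $D_y$, and given these sequences, $U_y$ has mean $D_yc_{y+1}/c_y$. Hence $D_y/c_y$ is a nonnegative submartingale with mean at most $\sum_{z=1}^x1/c_z\le Ct^{2\alpha+1}$. By Doob's inequality, with probability at least $3/4$ we have $D_y\le Ct$ for all $t\le y\le2t$. On this event, each state $y$ of the cell is entered at most $D_y+D_{y+1}\le Ct$ times.

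Given such an embedded path, the time spent at each state of the cell has mean at most $Ct^{\alpha+1}$ and variance at most $Ct^{2\alpha+1}$. By Chebyshev's inequality and a union bound over the $t$ states, all these times are at most a larger constant times $t^{\alpha+1}$, with conditional probability at least $3/4$.

For either $i$, there is therefore an integer $v_0\le Cg_i(t)$ such that, from any state of the cell, the probability that some count in the cell reaches $v_0$ before the chain hits $0$ is at most $1/2$. Restarting the counts each time this happens shows that a count reaches $jv_0$ with probability at most $2^{-j}$. This gives (3). ∎

**Lemma 9** *Let $\gamma>0$.*

1. *Fix $\eta\in(0,1]$, and let $n=n(k)\ge1$ satisfy $n=o(\min\{r^\gamma,r^{\alpha+3/2}\})$. For large $k$, the probability that the first $n$ cycles spend at least $k/2$ iterations in $\{|y|<\eta r\}$ is at most $C\eta nr^{-\gamma}$, where $C$ does not depend on $\eta$. Moreover, $\Pr\{\tau_n\ge k/2\}\le Cnr^{-\gamma}$.*
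2. *We have $\Pr\{T>k\}\asymp r^{-\gamma}$.*

**Proof.** We first estimate the time $T(t)$ that one cycle spends in $A_t$. By (2), $ET(t)\asymp t^{d-\alpha}$.

For a finitely supported function $w$ with $w(0)=0$, let
$$\mathcal E(w)=\sum_{\{x,z\}}p(x)p(z)\big(w(x)-w(z)\big)^2,$$
where the sum is over edges. Let $\bar w_t$ be the average of $w$ over $B_t=\{|y|<t\}$. The conductances in $B_{2t}$ are at least $ct^{-2\alpha}$, and the Poincaré constant of this box with unit conductances is $O(t^2)$. Therefore
$$\sum_{y\in B_{2t}}\big(w(y)-\bar w_{2t}\big)^2\le Ct^{2\alpha+2}\mathcal E(w).$$
It follows that $|\bar w_{2t}-\bar w_t|\le Ct^{\gamma/2}\mathcal E(w)^{1/2}$. Since $\bar w_1=0$ and $\gamma>0$, summing over dyadic scales gives $\bar w_{2t}^2\le Ct^\gamma\mathcal E(w)$. Consequently,
$$\sum_{y\in A_t}m_1(y)w(y)^2\le\Lambda\,\mathcal E(w),\qquad\Lambda=Ct^{\alpha+2}.\tag{4}$$

Let $\Gamma(x,y)$ be the expected number of visits to $y$ before hitting $0$, starting at $x$. We claim that $\Gamma$, restricted to $A_t$, has norm at most $\Lambda$ on $L^2(A_t,m_1)$. First kill the chain also on leaving a large box. If $h\ge0$ is supported on $A_t$ and $w=\Gamma h$, then $\mathcal E(w)=\langle h,w\rangle$. So (4) gives $\|w\|^2\le\Lambda\|h\|\|w\|$ in $L^2(A_t,m_1)$. Letting the box grow proves the claim by monotone convergence.

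As in Kac's moment formula, (2) and the Markov property now give, for $l\ge1$,
$$E\binom{T(t)}{l}\le\frac{\langle\mathbf 1,\Gamma^{l-1}\mathbf 1\rangle}{m_2(0)}\le C\Lambda^{l-1}t^{d-\alpha}.$$
Multiply by $(2\Lambda)^{-l}$ and sum. With $\theta=\log(1+1/(2\Lambda))\asymp t^{-\alpha-2}$, we obtain
$$Ee^{\theta T(t)}\le1+C\theta t^{d-\alpha},\qquad\text{and hence}\qquad E[T(t)^2]\le Ct^{d+2}.\tag{5}$$

For part 1, put $k_t=(k/16)(t/r)^{1/2}$ for dyadic $t<\eta r$. These numbers sum to less than $k/4$. So on the event in question, the $n$ cycles spend at least $k/4$ iterations at $0$ or at least $k_t$ iterations in some $A_t$. The first possibility has probability at most $e^{-ck}$, because $n=o(k)$. For the second, uniformly in $t$,
$$nt^{d-\alpha}/k_t\le16n\max\{r^{-\alpha-3/2},r^{-\gamma}\}\to0,\qquad k_t/t^{\alpha+2}\ge r/(16t).$$
Lemma 7 and (5) bound the probability for $A_t$ by $Cnt^{-\gamma}e^{-cr/t}\le Cnr^{-\gamma}t/r$. Summing over $t$ proves the first assertion. Taking $\eta=1$ and adding $nq(r)$ proves the second.

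The upper bound in part 2 is the case $n=1$. For the lower bound, note that $ET(t)/q(t)\asymp t^{\alpha+2}$. We can thus choose a dyadic $t\asymp r$ with $kq(t)\le ET(t)/2$. Then $E[T(t);T(t)>k]\ge ET(t)/2$. By (5) and the Cauchy–Schwarz inequality,
$$\Pr\{T(t)>k\}\ge ct^{2(d-\alpha)}/t^{d+2}=ct^{-\gamma}.\qquad∎$$

The next lemma holds for every $\gamma$. It adapts the repeated-trials argument of Erdős and Taylor (1960).

**Lemma 10** *For every $\delta>0$, there is an $\varepsilon>0$ such that the following holds for all large integers $\rho$. Starting anywhere at radius $\rho$, with probability at least $1-\delta$ some count reaches $\varepsilon n_i(\rho)$ before the chain reaches radius $2\rho$.*

**Proof.** Let $s=\lfloor\rho/2\rfloor$ if $d=1$, and $s=\lfloor\sqrt\rho\rfloor$ otherwise. For $0\le j<\lfloor\rho/s\rfloor$, let $x_j$ be the first state visited at radius $\rho+js$. Trial $j$ records the count of $x_j$ from that time until the chain is at distance $s$ from $x_j$. Each trial ends no later than the first visit to radius $\rho+(j+1)s\le2\rho$.

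Given the past, the recorded count is geometric, with mean at least $cg_i(\rho)$ by (1). Its mean is also at least $1+c$, because the embedded chain returns in two steps with probability bounded away from zero. Hence the count exceeds $v$ with conditional probability at least $e^{-Cv/g_i(\rho)}$.

Take $v=\varepsilon n_i(\rho)$. If $d=1$, the first trial succeeds with probability at least $e^{-C\varepsilon}$, which exceeds $1-\delta$ for small $\varepsilon$. If $d\ge2$, all trials fail with probability at most $(1-(e\rho)^{-C\varepsilon})^{\lfloor\rho/s\rfloor}$. This tends to zero when $C\varepsilon<1/2$. ∎

**Lemma 11** *Let $\gamma>0$, and let $F$ be a finite set. There are $\varepsilon,K,c>0$ such that, for large $k$, with probability at least $cr^{-\gamma}$ a cycle has all of the following properties:*

1. *Its length exceeds $k$.*
2. *Some count reaches $\varepsilon n_i(r)$ within its first $\lceil k/2\rceil$ iterations.*
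3. *It spends at most $K$ iterations in $F$.*

**Proof.** By Lemma 9, $\Pr\{T>k\}\ge4c_0r^{-\gamma}$ for some $c_0>0$. We remove three events, each of probability at most $c_0r^{-\gamma}$.

First, use Lemma 9 with $n=1$ and a small fixed $\eta$ to remove the event that the cycle spends at least $k/2$ iterations in $\{|y|<\eta r\}$. Put $\rho=\lfloor\eta r/2\rfloor$. Every remaining cycle reaches radius $2\rho$ within its first $\lceil k/2\rceil$ iterations.

Second, choose $\delta$ so that $\delta q(\rho)\le c_0r^{-\gamma}$ for large $k$, and apply Lemma 10 at the first visit to radius $\rho$. After its exceptional event is removed, property 2 holds with a smaller $\varepsilon$, since $n_i(\rho)\asymp n_i(r)$.

Third, for each fixed $y$,
$$E[\xi^1(y);\text{ the cycle reaches radius }\rho]\le C_y\,q(\rho).\tag{6}$$
For $y=0$, this holds because the holding time is independent of the embedded path. For $y\ne0$, visits after reaching radius $\rho$ contribute at most $q(\rho)m_1(y)\mathcal R(0,y)$. Earlier visits contribute at most $E\xi^1(y)$ times the probability of reaching radius $\rho$ from $y$ before $0$. That probability is at most $q(\rho)/\Pr\{\xi^1(y)>0\}$, which proves (6). Summing (6) over $F$ and applying Markov's inequality, we can remove the failure of property 3 by taking $K$ large. ∎

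## 7 PROOFS OF THE MAIN RESULTS

**Proof of Theorem 2.** The hypothesis implies that $\gamma>0$ and that $\varphi_i$ is a negative power times a power of a logarithm. It suffices to bound the second probability in the theorem from above and the first from below.

*Upper bound.* Let $\mathcal S_i\subseteq\mathcal S^*$ be the set of maximizers of $m_i$. Fix $x^*\in\mathcal S_i$ and put $\delta=E\xi^i(x^*)/2$. For a constant $\kappa\ge1$ to be chosen, define
$$s_l=2^lr,\qquad N_l=\lceil\kappa n_i(s_l)\rceil,\qquad l\ge0.$$
The ratios $N_{l+1}/N_l$ are bounded independently of $\kappa$. For a dyadic $L$, let $F_l$ be the event that some state with $|y|\ge L$ has count at least $\delta N_l$ in the first $N_{l+1}$ cycles.

Choose $L$, independently of $\kappa$, so large that Lemmas 7 and 8 apply with $n=N_{l+1}$ and $v=\delta N_l$ to every cell of $A_t$ with $t\ge L$. Treating separately the event that some cycle reaches radius $s_l$, we get
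$$\Pr(F_l)\le N_{l+1}q(s_l)+C\sum_{\substack{L\le t\le s_l\\ t\text{ dyadic}}}\ \sum_{\text{cells of }A_t}t^{-i\alpha}\exp\{-c\kappa n_i(s_l)/g_i(t)\}.$$
The first term is $O(\varphi_i(s_l))$. If $d\ge2$, the double sum is $O(s_l^{d-c\kappa})$, which is $O(\varphi_i(s_l))$ for large $\kappa$. If $d=1$, it is at most
$$2\sum_tt^{-i\alpha}e^{-cs_l/t}=O(s_l^{-i\alpha})=O(\varphi_i(s_l)).$$
Hence $\sum_l\Pr(F_l)=O(\varphi_i(r))$.

There are finitely many $y\notin\mathcal S_i$ with $|y|<L$, and by (2) each has $E\xi^i(y)<E\xi^i(x^*)$. By Cramér's bound, outside an event of probability $Ce^{-cN_0}$, all such $y$ and all $n\ge N_0$ satisfy
$$\sum_{j\le n}\xi_j^i(x^*)>\max\Big\{\delta n,\ \sum_{j\le n+1}\xi_j^i(y)\Big\}.\tag{7}$$
Since $N_0\ge\kappa\log r$, this exceptional probability is $O(r^{-\gamma})$ for large $\kappa$. Also, $n=N_0$ satisfies the condition of Lemma 9, so $\Pr\{\tau_{N_0}>k\}=O(\varphi_i(r))$.

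Suppose that $\tau_{N_0}\le k$, that (7) holds, and that no $F_l$ occurs. Every iteration from $k$ on belongs to a cycle $n+1$ with $N_l\le n<N_{l+1}$ for some $l$. During that cycle, the counter of $x^*$ exceeds that of every $y\notin\mathcal S_i$. This follows from (7) when $|y|<L$, and from (7) and the failure of $F_l$ when $|y|\ge L$. So all estimates from iteration $k$ on are optimal.

*Lower bound.* Apply Lemma 11 with $F=\mathcal S^*$. For a small $\varepsilon'>0$ and $1\le j\le\lceil\varepsilon'n_i(r)\rceil$, let $E_j$ be the event that

- $\tau_{j-1}<k/2$,
- the total count of $\mathcal S^*$ in the first $j-1$ cycles is less than $\varepsilon n_i(r)/2$, and
- cycle $j$ has the three properties in Lemma 11.

By Lemma 9, the first condition fails with probability $o(1)$, uniformly in $j$. By (2) and Markov's inequality, the second fails with probability at most $1/4$ if $\varepsilon'$ is small. Independence of the cycles gives $\Pr(E_j)\ge cr^{-\gamma}$.

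On $E_j$, iteration $k$ belongs to cycle $j$, so these events are disjoint. At that iteration, some counter is at least $\varepsilon n_i(r)$, while every counter in $\mathcal S^*$ is less than $\varepsilon n_i(r)/2+K$. Since $n_i(r)\to\infty$, the estimate is nonoptimal for large $k$. Summing over $j$ gives $\Pr\{X_k^*\notin\mathcal S^*\}\ge c\varphi_i(r)$. ∎

**Proof of Theorem 1.** For $i\alpha>d-2$, convergence follows from Theorem 2. Now let $i\alpha\le d-2$, so that $d\ge3$.

If $\gamma<0$, the chain is transient, so the counters in the finite set $\mathcal S^*$ stay bounded. By Lemma 10, the largest counter tends to infinity almost surely. The estimate is therefore eventually nonoptimal.

If $\gamma\ge0$, let $W_j=\max_y\xi_j^i(y)$. Since $q(2\rho)\asymp q(\rho)$, Lemma 10 with a small $\delta$ gives
$$\Pr\{W_1\ge\varepsilon n_i(\rho)\}\ge q(2\rho)-\delta q(\rho)\ge cq(\rho).$$
Moreover, $n_i(\rho)q(\rho)\ge c$. For $\gamma>0$ this follows from $i\alpha\le d-2$, and for $\gamma=0$ it follows from $n_i(\rho)\ge1+\log\rho$. Thus $v\Pr\{W_1\ge v\}$ does not tend to zero, and $EW_1=\infty$.

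The second Borel–Cantelli lemma now gives $\limsup_jW_j/j=\infty$ almost surely. By the strong law, the counters in $\mathcal S^*$ after $j$ cycles are $O(j)$. Hence the estimate is nonoptimal at the end of infinitely many cycles. ∎

**Proof of Proposition 3.** The chain is recurrent, so every state is sampled infinitely often. The first $M$ observations of $y$ all equal $a$ with probability $p(y)$, independently over $y$. Since $\alpha\le d$, we have $\sum_yp(y)=\infty$, so this happens for infinitely many $y$. Each such state has average $a$ just after it is first proposed. The finitely many optimal states eventually have averages above $a$ forever. ∎

**Proof of Theorem 4.** Cycle $l$ adds $\min\{\xi_l^1(y),\lceil\sqrt l\rceil\}$ to the counter of $y$. As $l\to\infty$, the mean of this amount increases to $\mu(y)=m_1(y)/m_2(0)$. Fix $x^*$ in the set $\mathcal S_1\subseteq\mathcal S^*$ of maximizers of $m_1$, and choose $v_1,v_2$ with
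$$\sup_{y\notin\mathcal S_1}\mu(y)<v_1<v_2<\mu(x^*).$$
For $j\le n$, let $V_{n,j}(y)$ be the total added by the first $n$ cycles with cycle $j$ omitted. Let $\Omega_{n,j}$ be the event that $V_{n,j}(x^*)\le v_2n$ or that $V_{n,j}(y)\ge v_1n$ for some $y\notin\mathcal S_1$. This event is independent of $T_j$.

The summands are independent and lie in $[0,h]$, where $h=\lceil\sqrt n\rceil$. For $y\notin\mathcal S_1$ and $z=\mu(y)/v_1$, Chernoff's bound gives
$$\Pr\{V_{n,j}(y)\ge v_1n\}\le\exp\Big\{-\frac{v_1n}{h}(z-1-\log z)\Big\}\le\big(e(1+|y|)\big)^{-c\sqrt n}.$$
The last step uses that $z$ is bounded away from one and $z\asymp(1+|y|)^{-\alpha}$. Since $EV_{n,j}(x^*)/n\to\mu(x^*)$ uniformly in $j$, the lower-tail Chernoff bound gives $\Pr\{V_{n,j}(x^*)\le v_2n\}\le e^{-c\sqrt n}$ for large $n$. Summing over $y$ yields
$$\Pr(\Omega_{n,j})\le Ce^{-c\sqrt n}.\tag{8}$$

Throughout cycle $n$, each counter differs from $V_{n,j}$ by at most $h$. Once $(v_2-v_1)n>2h$, an error during cycle $n$ therefore implies $\Omega_{n,j}$ for every $j\le n$. For the finitely many remaining $n$, redefine $\Omega_{n,j}$ as the whole sample space and enlarge $C$ in (8). The Borel–Cantelli lemma proves convergence.

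If $\gamma>0$, put $\sigma=\gamma/(\alpha+2)$. Lemma 9 gives $\Pr\{T>v\}\le Cv^{-\sigma}$ for all $v>0$. An error in cycle $n$ at iteration $k$ or later requires $T_j>k/n$ for some $j\le n$. By independence, the probability of any such error is at most
$$\sum_{n\ge1}\sum_{j\le n}\Pr(\Omega_{n,j})\Pr\{T_j>k/n\}\le Ck^{-\sigma}\sum_{n\ge1}n^{1+\sigma}e^{-c\sqrt n}=O(k^{-\sigma}).\qquad∎$$

**Proof of Theorem 5.** We use the classical two-point method. Choose $z\notin\mathcal S^*$ and let $F_0=\{z\}\cup N(z)$. Fix a small $\epsilon>0$ with $1-2\epsilon>\max P$. In the second problem, each observation at $y\in F_0$ is retained with probability $\epsilon_y$ and is otherwise replaced by a constant $h_y\le a$. Here
$$\epsilon_z=\frac{\epsilon}{1-P(z)},\qquad \epsilon_y=\frac{2\epsilon}{1-P(y)}\quad\text{for }y\in N(z).$$
The new passing probabilities are $1-\epsilon$ at $z$ and $1-2\epsilon$ on $N(z)$. Choose the $h_y$ so that the new means on $N(z)$ share a value below $\min f$, and the new mean at $z$ is lower still.

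The second problem satisfies Assumptions 1 and 2, and $z$ is its unique optimum. Its value of $m_2(z)$ tends to $2d$ as $\epsilon\to0$. Every other state has a neighbor outside $F_0$, so its value of $m_2$ is at most $2d-1+\max p$, where $p$ refers to the original problem. Hence Assumption 3 also holds for small $\epsilon$.

Let $F$ be the finite set of states with a neighbor in $F_0$. If the original chain spends at most $K$ of its first $k$ iterations in $F$, it draws at most $KM$ observations from $F_0$ during those iterations. For a suitable $K$, this event has probability at least $cr^{-\gamma}$ if $\gamma>0$, by Lemma 11. It has probability at least $1/2$ if $\gamma<0$, by transience.

Run both problems with the same randomness until the first replacement. Given the event above, no replacement occurs in the first $k$ iterations with probability at least $(\min_y\epsilon_y)^{KM}$. The estimator then gives the same answer in both runs. This answer is wrong in at least one of them, because the two optimal sets are disjoint. ∎

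## 8 CONCLUSION

For nearest-neighbor search on $\mathbb Z^d$ with power-law acceptance probabilities, we have found the convergence thresholds and the exact orders of the error probabilities of both counting rules. Provided that its invariant measure peaks only at optimal states, the embedded chain gives a polynomial acceleration, and for $d\ge2$ it is within a logarithmic factor of the best rate available on this class. Capping the counts in each cycle attains that rate in every dimension and removes the condition on the embedded chain. We have not determined the leading constants or treated other neighborhood structures.

## REFERENCES

Alrefaei, M. H., and S. Andradóttir. 1997. Accelerating the convergence of the stochastic ruler method for discrete stochastic optimization. In *Proceedings of the 1997 Winter Simulation Conference*, ed. S. Andradóttir, K. J. Healy, D. H. Withers, and B. L. Nelson.

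Alrefaei, M. H., and S. Andradóttir. 2001. A modification of the stochastic ruler method for discrete stochastic optimization. *European Journal of Operational Research* 133:160–182.

Alrefaei, M. H., and S. Andradóttir. 2005. Discrete stochastic optimization using variants of the stochastic ruler method. *Naval Research Logistics* 52:344–360.

Andradóttir, S. 1995. A method for discrete stochastic optimization. *Management Science* 41:1946–1961.

Andradóttir, S. 1999. Accelerating the convergence of random search methods for discrete stochastic optimization. *ACM Transactions on Modeling and Computer Simulation* 9:349–380.

Andradóttir, S. 2006. Simulation optimization with countably infinite feasible regions: Efficiency and convergence. *ACM Transactions on Modeling and Computer Simulation* 16:357–374.

Bass, R. F., and P. S. Griffin. 1985. The most visited site of Brownian motion and simple random walk. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70:417–436.

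Bubeck, S., N. Cesa-Bianchi, and G. Lugosi. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59:7711–7717.

Chen, D., L. de Raphélis, and Y. Hu. 2018. Favorite sites of randomly biased walks on a supercritical Galton–Watson tree. *Stochastic Processes and their Applications* 128:1525–1557. arXiv:1611.04497.

Erdős, P., and S. J. Taylor. 1960. Some problems concerning the structure of random walk paths. *Acta Mathematica Academiae Scientiarum Hungaricae* 11:137–162.

Harris, T. E. 1952. First passage and recurrence distributions. *Transactions of the American Mathematical Society* 73:471–486.

Hu, Y., and Z. Shi. 2015. The most visited sites of biased random walks on trees. *Electronic Journal of Probability* 20. arXiv:1502.02831.

Lyons, R., and Y. Peres. 2016. *Probability on Trees and Networks*. New York: Cambridge University Press.

Yan, D., and H. Mukai. 1992. Stochastic discrete optimization. *SIAM Journal on Control and Optimization* 30:594–612.
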